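\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\newcommand{\re}{^{\rm re}}
\newcommand{\di}{^{\rm di}}
\newcommand{\one}{\mathbf 1}

\title{Optimally Robust Filtering beyond the First Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

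\begin{document}
\maketitle

\begin{abstract}
We study minimax MSE filtering when each observation of a state space model may be substituted by an outlier. A theorem of Ruckdeschel gives the saddle-point for a single observation. We obtain a saddle-point for every horizon and every radius, among all measurable filters, and in three outlier models: the outliers may be independent of the system, react to the observed past, or depend on all clean observations. In the last model the minimax filter is the projection of the ideal conditional mean onto an intersection of balls. If just one of several observations is exposed to independent outliers, the saddle-point is explicit.

For Gaussian models and radius $r$, the minimax risk is a sum of such explicit values, up to an error $O(r^{1+\delta})$. An explicit filter attains it to this accuracy, uniformly in the horizon if the system is stable. A term of order $r\sqrt{\log(1/r)\log\log(1/r)}$ separates the three outlier models, while the recursive rLS filter in general misses the leading term.
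\end{abstract}

\section{Introduction}

Since Huber (1964), a robust procedure has been called optimal if it minimizes the maximal risk on a neighborhood of the ideal model. For filtering with substitutive outliers (SO), this problem was solved for one observation by Ruckdeschel (2010, Thm.~3.2), after one-dimensional work of Birmiwal and Shen (1993) and Birmiwal and Papantoni-Kazakos (1994). The solution clips the ideal conditional mean. Applying it at each time gives the rLS filter; see also Ruckdeschel, Spangl and Pupashenko (2014). The optimality, however, concerns one step, and Ruckdeschel (2010, Sec.~3.3) shows that it does not carry over to the later steps of rLS.

Results for several time steps are of other kinds. Schick and Mitter (1994) expand the conditional mean for a given contaminating law and a small radius, using a bank of Kalman filters each of which omits one observation. Chen, Koehler, Moitra and Yau (2022) allow outliers chosen by an omniscient adversary and bound the excess risk up to constants and logarithmic factors. Saddle-points over a whole horizon are available for Wasserstein-type neighborhoods, most recently in Acciaio, Hou and Kolleck (2026). There the optimal filter is affine, so it gives no protection against gross errors.

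This paper treats the SO minimax problem for the whole observation record. Theorem~\ref{main} gives the saddle-point and its form, and Theorem~\ref{single} makes it explicit for one exposed time. Both contain the one-step saddle-point as the case of horizon one. For Gaussian models, Theorem~\ref{gauss} evaluates the minimax risk and provides a computable filter. Corollary~\ref{second} and Proposition~\ref{rls} compare the outlier models with each other and this filter with rLS.

\section{General setup}

\subsection{Ideal model}

Fix a horizon $T$. The signal $X$ takes values in $\R^d$, with $\E|X|^2<\infty$. The ideal observations $Y=(Y_1,\dots,Y_T)$ take values in a product $\Yc=\prod_t\Yc_t$ of standard Borel spaces. We assume
\begin{equation}\label{dom}
P^Y\ll\mu:=\mu_1\otimes\dots\otimes\mu_T
\end{equation}
for $\sigma$-finite measures $\mu_t$. This holds in every hidden Markov model with observation densities, and it is no restriction if $T=1$. Filtering corresponds to $X=X_T$; other choices of $X$ give smoothing and prediction. For $A\subset\{1,\dots,T\}$ we write $y_A$, $\Yc_A$, $\mu_A$ for the respective coordinates, and $y_{-s}$ for $y$ without $y_s$.

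The reference example is the linear model
\begin{equation}\label{ssm}
X_t=F_tX_{t-1}+v_t,\qquad Y_t=Z_tX_t+\varepsilon_t,
\end{equation}
with independent Gaussian $X_0$, $v_t\sim\Nc(0,Q_t)$ and $\varepsilon_t\sim\Nc(0,V_t)$, where $V_t>0$.

\subsection{Deviations from the ideal model}

The outlier times form a random set $U\subset\{1,\dots,T\}$, independent of $(X,Y)$. Its law $\pi=(\pi_S)_S$ is only known to lie in a nonempty closed convex set $\Pi$. Let $\Sc$ consist of the patterns $S$ with $\pi_S>0$ for some $\pi\in\Pi$. The set corresponding to radius $r$ is
\[
\Pi_r=\big\{\pi:\ \pi\big(t\in U\mid U\cap\{1,\dots,t-1\}\big)\le r\ \text{ for all }t\big\}.
\]
Other choices of $\Pi$ cover patchy outliers.

Given $U=S$, we observe $Y\re=(Y\di_S,Y_{S^c})$. The outliers $Y\di_S$ are generated, with the help of independent randomness, by an arbitrary and unknown mechanism. It may depend on $S$ and belongs to one of three classes.
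\begin{itemize}
\item[(I)] \emph{Independent:} $Y\di_S$ is independent of $(X,Y)$.
\item[(P)] \emph{Predictable:} for $t\in S$ in increasing order, $Y\di_t$ is drawn from a law depending on $Y\re_{1:t-1}$.
\item[(R)] \emph{Retrospective:} $Y\di_S$ is drawn from a law depending on $Y_{S^c}$.
\end{itemize}
Each class contains the preceding one. In each case, $\Uc$ denotes the resulting neighborhood of laws of $(X,U,Y\re)$. For $T=1$ and $\Pi=\Pi_r$, all three give the SO-neighborhood of Ruckdeschel (2010).

\subsection{Classical filters and the one-step solution}

The classical filter which skips the times in $S$, and its risk, are
\[
m_S(y)=\E[X\mid Y_{S^c}=y_{S^c}],\qquad \sigma_S^2=\E|X-m_S(Y)|^2 .
\]
We fix finite versions and abbreviate $m=m_\emptyset$, $\sigma^2=\sigma^2_\emptyset$, $m_s=m_{\{s\}}$, $\sigma_s^2=\sigma_{\{s\}}^2$. In model \eqref{ssm} these are Kalman filters with missing values.

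Let $\nu_S$ be the law of $Y\re$ given $U=S$, and let $\Mc_S$ be the set of these laws in the class under consideration. Since $\E[X\mid U=S,Y\re]=m_S(Y\re)$, a measurable filter $f$ has risk
\begin{equation}\label{mse}
\MSE(f,P):=\E_P|X-f(Y\re)|^2=\sum_S\pi_S\Big(\sigma_S^2+\int|f-m_S|^2\,d\nu_S\Big),\qquad P\in\Uc .
\end{equation}
Put $H_b(x)=x\min\{1,b/|x|\}$. For $T=1$, the minimax filter of Ruckdeschel (2010) is
\begin{equation}\label{onestep}
\E X+H_\rho\big(m(y)-\E X\big),\qquad\text{where}\quad (1-r)\E\big(|m(Y)-\E X|-\rho\big)_+=r\rho .
\end{equation}

\section{The optimally-robust filter for an arbitrary horizon}

\subsection{Saddle-point}

We consider the multi-step versions of the two problems in Ruckdeschel (2010).

\paragraph{Minimax-SO problem.} Find a filter attaining $R^*:=\inf_f\sup_{P\in\Uc}\MSE(f,P)$.

\paragraph{Lemma5-SO problem.} In the spirit of Hampel (1968), minimize $\E|X-f(Y)|^2$ subject to bounds on
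\[
\beta_S(f):=\sup_{\nu\in\Mc_S}\Big(\int|f-m_S|^2d\nu\Big)^{1/2},\qquad S\in\Sc\setminus\{\emptyset\}.
\]
For $T=1$ this is a bound on $\sup|f-\E X|$, the form in which the side condition enters Ruckdeschel's proof.

\medskip
A family of measurable radii $\rho_S:\Yc_{S^c}\to[0,\infty]$, $S\in\Sc\setminus\{\emptyset\}$, is called \emph{compatible} if
\[
K_\rho(y):=\big\{x\in\R^d:\ |x-m_S(y)|\le\rho_S(y_{S^c})\ \text{ for all }S\in\Sc\setminus\{\emptyset\}\big\}
\]
is nonempty for every $y$. In this case we put $\rho_\emptyset(y)={\rm dist}(m(y),K_\rho(y))$.

\begin{Thm}[Minimax-SO, Lemma5-SO, horizon $T$]\label{main}
Let $T$ and $\Pi$ be arbitrary.
\begin{enumerate}
\item[(1)] In each of the cases {\rm(I), (P), (R)} there are a measurable filter $f_0$ and a law $P_0\in\Uc$, with components $\pi^0$ and $\nu^0_S$, such that
\[
\MSE(f_0,P)\le R^*\le\MSE(f,P_0)\qquad\text{for all }P\in\Uc\text{ and all }f .
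\]
Every minimax filter equals $\E_{P_0}[X\mid Y\re]$, $P_0$-a.s. In particular, it is a.s.\ unique in the ideal model if $\pi^0_\emptyset>0$.

\item[(2)] In cases {\rm(I)} and {\rm(P)}, $P_0$ can be chosen such that each $\nu_S^0$ has a $\mu$-density $n_S$. Then
\begin{equation}\label{mix}
f_0=\frac{\sum_S\pi^0_S\,n_S\,m_S}{\sum_S\pi^0_S\,n_S}\qquad P_0\text{-a.s.}
\end{equation}
In case {\rm(I)}, if $\pi_S^0>0$, the least favorable $Y\di_S$ a.s.\ maximizes $z\mapsto\E|f_0(z,Y_{S^c})-m_S(Y)|^2$.

\item[(3)] In case {\rm(R)},
\begin{equation}\label{radii}
R^*=\min_{\rho\ {\rm compatible}}\ \max_{\pi\in\Pi}\ \sum_S\pi_S\big(\sigma_S^2+\E\rho_S(Y_{S^c})^2\big).
\end{equation}
For every minimizer $\rho$, the filter
\begin{equation}\label{proj}
f_0(y)=\text{the point of }K_\rho(y)\text{ nearest to }m(y)
\end{equation}
is minimax. If $\pi_S^0>0$, then $|f_0-m_S|=\rho_S$ holds $\nu_S^0$-a.s.

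\item[(4)] If $\pi^0_\emptyset>0$, then $f_0$ solves the Lemma5-SO problem for the bounds $\beta_S(f_0)$.
\end{enumerate}
\end{Thm}

\begin{Rem}
(a) For $\Pi=\Pi_r$ and $r<1$ we always have $\pi^0_\emptyset>0$. For $T=1$, $K_\rho$ is a single ball about $\E X$, and \eqref{proj} is the Huberization in \eqref{onestep}.

(b) A general minimax theorem yields the value of the game, but not a minimax filter. The neighborhood is not dominated, so $f_0$ has to be controlled on null sets as well. For $T>1$ these include sets such as $\{y_1=y_2\}$, which outliers can charge. Lemma~\ref{clean} deals with this.
\end{Rem}

\subsection{One exposed time}

Suppose that, in case (I), only $Y_s$ can be substituted, with probability at most $r\in(0,1)$. The other observations $Y'=Y_{-s}$ help to judge $Y_s$, and the outlier cannot be adapted to them. Let $p(z|y')$ be the conditional $\mu_s$-density of $Y_s$ given $Y'=y'$, and let
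\[
D(z,y')=m(z,y')-m_s(y').
\]
We exclude the trivial case $D(Y)=0$ a.s. The function $\chi(z)=\E[|D(z,Y')|^2p(z|Y')]$ is $\mu_s$-integrable, and we set $p(z|\cdot)=0$ on the null set where it is infinite. With $0/0=0$, define for $h\ge0$ and $\rho>0$
\begin{equation}\label{hdef}
B(z,h)=\E\Big[|D(z,Y')|^2\Big(\frac{p(z|Y')}{p(z|Y')+h}\Big)^2\Big],\qquad
h_\rho(z)=\min\{h\ge0:\ B(z,h)\le\rho^2\}.
\end{equation}

\begin{Thm}[Explicit saddle-point]\label{single}
There is a unique $\rho>0$ with $\int h_\rho\,d\mu_s=r/(1-r)$. A saddle-point is given by outlier probability $r$ and
\begin{equation}\label{f0single}
f_0=m_s+wD,\qquad w(z,y')=\frac{p(z|y')}{p(z|y')+h_\rho(z)},\qquad
P_0^{Y\di}(dz)=\frac{1-r}{r}\,h_\rho(z)\,\mu_s(dz).
\end{equation}
With expectations taken in the ideal model, the minimax risk is
\begin{equation}\label{valsingle}
\sigma^2+(1-r)\E\big[|D|^2(1-w)^2\big]+r\big(\E|D|^2+\rho^2\big)
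=\sigma^2+r\E|D|^2+(1-r)\E\big[|D|^2(1-w)\big].
\end{equation}
\end{Thm}

If $Y'$ is absent, then $h_\rho=p\,(|D|/\rho-1)_+$ and $w=\min\{1,\rho/|D|\}$, which is \eqref{onestep}.

\section{Back in the Gaussian model}

Now let $(X,Y)$ be jointly Gaussian and, after subtracting the means, centered, with $Y_t\in\R^k$. Let $\kappa\ge1$ and $\theta\in(0,1)$ be such that, in operator norm,
\begin{equation}\label{G}
\Cov Y\ge\kappa^{-1}I,\quad \|\Cov X\|\le\kappa,\quad
\|\Cov(Y_s,Y_t)\|\le\kappa\theta^{|s-t|},\quad \|\Cov(X,Y_t)\|\le\kappa\theta^{T-t}.
\end{equation}
For fixed $T$, every model \eqref{ssm} with $X=X_T$ admits such constants. They can be chosen independently of $T$ if the products $F_t\cdots F_{s+1}$ decay uniformly exponentially in $t-s$ and $Q_t,Z_t,V_t,V_t^{-1}$ are bounded. Throughout this section, $\Pi=\Pi_r$ and $L=\log(1/r)$.

\subsection{Definition of the filter}

Let $A_s$ be the set of times on which an outlier at $s$ may depend: $A_s=\emptyset$ in case (I), $A_s=\{t<s\}$ in case (P), and $A_s=\{t\ne s\}$ in case (R). With $\Omega_s=\Cov(Y_s|Y_{-s})$, define the linear functions of $y$
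\[
e_s=\Omega_s^{-1/2}\big(y_s-\E[Y_s|y_{-s}]\big),\qquad
a_s=\Omega_s^{-1/2}\big(y_s-\E[Y_s|y_{A_s}]\big),\qquad \eta_s=a_s-e_s ,
\]
and the matrices $G_s=\Cov(X,e_s)$ and $\Gamma_s=\Cov\eta_s$. Then $m=m_s+G_se_s$ and $\sigma_s^2=\sigma^2+\|G_s\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. In the ideal model, $e_s\sim\Nc(0,I)$ is independent of $Y_{-s}$, while $\eta_s$ is a function of $Y_{-s}$ independent of $Y_{A_s}$. Thus an outlier can choose $a_s$, but it does not know $\eta_s$.

This leads to a \emph{reduced problem} with parameters $(G,\Gamma)$. Let $e\sim\Nc_k(0,I)$ and $\eta\sim\Nc_k(0,\Gamma)$ be independent. The signal is $Ge$, the exposed observation is $a=e+\eta$, and the clean observation is $\eta$. Theorem~\ref{single} solves this problem, with $D=G(a-\eta)$ and $p(a|\eta)=\varphi(a-\eta)$ for the standard normal density $\varphi$. Write $\Vc_r(G,\Gamma)$ for its minimax risk, $h$ for $h_\rho$, and
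\begin{equation}\label{weight}
w(a,\eta)=\frac{\varphi(a-\eta)}{\varphi(a-\eta)+h(a)}
\end{equation}
for its weight. For $G=0$ we put $h=0$, $w=1$ and $\rho=\Vc_r=0$.

The filter uses the window $W=\{t\in\{1,\dots,T\}:t>T-N\}$, where $N=\lceil L^2\rceil$. A tilde marks the above objects when they are computed for $(X,Y_W)$ in place of $(X,Y)$. For $s\in W$, let $\tilde w_s$ be the weight \eqref{weight} for $(\tilde G_s,\tilde\Gamma_s)$, and let $\bar w_s=\tilde w_s(\tilde a_s,\tilde\eta_s)\one\{|\tilde a_s|\le L\}$. Let $\hat s$ be the first maximizer of $|\tilde e_s|$ over $W$. Set
\begin{equation}\label{fhat}
\hat f=H_L\big(\tilde m-(1-\bar w_{\hat s})\,\tilde G_{\hat s}\tilde e_{\hat s}\big).
\end{equation}
So $\hat f$ corrects the Kalman filter for the most suspicious observation. The functions $h$ do not depend on the data and can be computed in advance.

\subsection{Optimality}

\begin{Thm}[Minimax risk in the Gaussian model]\label{gauss}
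There are $C,\delta,r_0>0$, depending only on $d,k,\kappa,\theta$, such that for $0<r\le r_0$ and in each of the cases {\rm(I), (P), (R)},
\[
\sigma^2+\sum_{s=1}^T\Vc_r(G_s,\Gamma_s)-Cr^{1+\delta}\ \le\ R^*\ \le\
\sup_{P\in\Uc}\MSE(\hat f,P)\ \le\ \sigma^2+\sum_{s=1}^T\Vc_r(G_s,\Gamma_s)+Cr^{1+\delta}.
\]
\end{Thm}

\begin{Cor}\label{second}
Let $k=1$ and $\gamma_s=\big(\Var(Y_s|Y_{A_s})/\Var(Y_s|Y_{-s})-1\big)^{1/2}$. As $r\to0$,
\[
R^*=\sigma^2+r\sum_{s=1}^T|G_s|^2\Big(2L-2\gamma_s\sqrt{2L\log L}\Big)+O\big(r\sqrt L\big),
\]
with a constant depending only on $d,\kappa,\theta$.
\end{Cor}

The rLS filter replaces the Kalman correction $M_t^0\Delta Y_t$ by $H_{b_t}(M_t^0\Delta Y_t)$, where $M^0_t$ is the Kalman gain and $\Delta Y_t=Y_t-Z_tX_{t|t-1}$. Its calibration to radius $r$ is $(1-r)\E(|M_t^0\Delta Y_t|-b_t)_+=rb_t$, computed for $\Delta Y_t\sim\Nc(0,\Delta_t)$ with $\Delta_t=\Var(Y_t|Y_{1:t-1})$.

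\begin{Prop}\label{rls}
Consider model \eqref{ssm} with $d=k=1$, $X=X_T$ and $T$ fixed. Already in case {\rm(I)},
\[
\sup_{P\in\Uc}\MSE({\rm rLS},P)\ \ge\ \sigma^2+2rL\sum_{s=1}^TG_s^2\,\frac{\Delta_s}{\Omega_s}-o(rL).
\]
\end{Prop}

\begin{Rem}
(a) We have $\Delta_s\ge\Omega_s$, strictly so if later observations improve the prediction of $Y_s$. For example, let $T=2$ and $Y_t=X+\varepsilon_t$, with $\Var X=\tau>0$ and $V_t=1$. Put $\gamma^2=\tau^2/(1+2\tau)$. Asymptotically, the excess risk of rLS is at least $1+\gamma^2/2$ times the minimax one, a factor which is unbounded in $\tau$. Moreover, $(\gamma_1,\gamma_2)$ equals $(\gamma,\gamma)$, $(\gamma,0)$, $(0,0)$ in cases (I), (P), (R). So the three minimax risks differ in the second term.

(b) In case (R), $\Gamma_s=0$, and $\hat f$ Huberizes a leave-one-out residual. If $\Gamma_s\ne0$, the weight \eqref{weight} is of another type: for fixed $a$ with $h(a)>0$, the correction $wD$ redescends to zero as the residual grows.

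(c) In case (I), the lower bound of Theorem~\ref{gauss} is obtained from a law under which all indicators $\one\{t\in U\}$ and all outliers are mutually independent. The theorem therefore also holds on the smaller, nonconvex neighborhood of such laws.

(d) Working with filters that omit one observation is the idea of Schick and Mitter (1994), and detecting an outlier by its interpolation residual goes back to Fox (1972). Corollary~\ref{second} resembles the second-order theory of Johnstone (1994) for additive contamination of one observation.
\end{Rem}

\section{Conclusion and Outlook}

The SO minimax problem has a saddle-point for every horizon. In Gaussian models with small radius it splits into explicitly solvable problems, one for each time.

Some questions remain. With several exposed times and a fixed radius, the densities in \eqref{mix} and the radii in \eqref{proj} are solutions of optimization problems, and we have no closed form for them. The constants in Theorem~\ref{gauss} are uniform in $T$ only under \eqref{G}, which excludes unstable systems. Outliers depending directly on the state, such as additive outliers in the narrow sense, are not covered.

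\section{Proofs}

\subsection*{Proof of Theorem~\ref{main}}

Passing to equivalent measures, we take the $\mu_t$ to be probabilities. For $t\notin S$, let $P_{S,t}$ be a regular conditional law of $Y_t$ given $(Y_u)_{u<t,\,u\notin S}$. By \eqref{dom} we may assume $P_{S,t}\ll\mu_t$. Disintegration gives the following descriptions of $\Mc_S$.
\begin{itemize}
\item[(R)] All laws on $\Yc$ with $S^c$-marginal $P^{Y_{S^c}}$.
\item[(P)] Those among them under which, for each $t\notin S$, the law of $y_t$ given $y_{1:t-1}$ is $P_{S,t}$.
\item[(I)] All products $Q\otimes P^{Y_{S^c}}$.
\end{itemize}
The next lemma moves outliers off given null sets. It does so without knowing $S$ and without leaving the outlier class.

\begin{Lem}\label{clean}
Let $\mu_A$-null Borel sets $\Ec_A\subset\Yc_A$, $A\neq\emptyset$, be given. There is a Markov kernel $\Lambda$ on $\Yc$ such that, in cases {\rm(I)} and {\rm(P)}, for all $S$ and all $\nu\in\Mc_S$:
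\begin{enumerate}
\item[(a)] under $\nu$, the kernel a.s.\ leaves $y_{S^c}$ unchanged, and $\nu\Lambda\in\Mc_S$;
\item[(b)] $\nu\Lambda\{y_A\in\Ec_A\}=0$ for all $A$;
\item[(c)] if, for every $A$, the $A$-marginal $\nu^A$ of $\nu$ is absolutely continuous w.r.t.\ $\mu_A$ outside $\Ec_A$, then $\nu\Lambda\ll\mu$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $\Ec_\emptyset=\emptyset$. Enlarge each $\Ec_A$ by all $y_A$ such that either $y_{A'}\in\Ec_{A'}$ for some $A'\subset A$, or $\mu_t\{y_t:(y_A,y_t)\in\Ec_{A\cup\{t\}}\}>0$ for some $t\notin A$. By Fubini's theorem the sets remain Borel and null. Repeat this countably often and take unions. Call $y_A$ \emph{regular} if it lies outside the resulting set. Then:
\begin{itemize}
\item the empty tuple is regular;
\item subtuples of a regular tuple are regular;
\item almost every extension of a regular tuple by one coordinate is regular, and hence so is almost every extension by several coordinates.
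\end{itemize}
To define $\Lambda$, run through $t=1,\dots,T$. Accept $y_t$ if, together with the coordinates accepted before, it forms a regular tuple. Otherwise replace it by an independent draw $\xi_t\sim\mu_t$.

The accepted coordinates form a regular tuple, and their index set depends on $y$ only. Thus the output is a.s.\ regular, which gives (b). Also $\nu\Lambda\le\sum_A(\nu^A|_{\Ec_A^c})\otimes\mu_{A^c}$, which gives (c).

For (a) in case (P), let $t\notin S$. Given $(y_{1:t-1},\xi)$, the law of $y_t$ is $P_{S,t}\ll\mu_t$, so $y_t$ is a.s.\ accepted. The output up to time $t-1$ is a function of $(y_{1:t-1},\xi)$ and a.s.\ contains the clean past. Hence the law of $y_t$ given this output is still $P_{S,t}$.

In case (I), $y_{S^c}$ is independent of $y_S$ and has an absolutely continuous law. So a.s., for all $A\subset S$ and $A'\subset S^c$, the tuple $y_{A\cup A'}$ is regular if and only if $y_A$ is. Therefore all clean coordinates are accepted, and the output on $S$ is a.s.\ a function of $(y_S,\xi)$. It is thus independent of $y_{S^c}$.
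\end{proof}

\emph{Step 1: the value.} Each $\Yc_t$ is Borel isomorphic to a compact metric space, and we give it that topology. Let $g$ be continuous on $\Yc$ and $u\in L_1(P^{Y_{S^c}})$. On the set of laws with $S^c$-marginal $P^{Y_{S^c}}$, the map $\nu\mapsto\int g(y)u(y_{S^c})\,d\nu$ is weakly continuous. Indeed, approximating $u$ in $L_1$ by continuous functions approximates this map uniformly.

The conditions for (P) read $\int g(y_{1:t-1})\,[g'(y_t)-P_{S,t}g']\,d\nu=0$ for all continuous $g,g'$. They are thus linear and closed. So $\Mc_S$ is convex and weakly compact in case (P), and clearly also in the other two cases. Identify $\Uc$ with the compact convex set of tuples $(\pi_S\nu_S)_S$. For continuous $f$, the risk \eqref{mse} is affine and continuous on this set. It is convex and sup-norm continuous in $f$.

By Sion (1958), inf and sup may be interchanged for a separately continuous convex-concave function on a product of convex sets, one of which is compact. Hence
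\[
R:=\inf_{f\ {\rm continuous}}\ \max_{P\in\Uc}\MSE(f,P)=\max_{P\in\Uc}\ \inf_{f\ {\rm continuous}}\MSE(f,P).
\]
The last maximum is attained at some $P_0$, by upper semicontinuity. As continuous functions are dense in $L_2$, we have $\MSE(f,P_0)\ge R$ for all measurable $f$.

Choose continuous $f_j$ with maximal risk at most $R+1/j$. For $S\in\Sc$, the sequence $\beta_S(f_j)$ is bounded. Convex combinations of $f_j,f_{j+1},\dots$ obey the same risk bound; we call them forward combinations. It remains to find a measurable $f_0$ with maximal risk at most $R$. Then $R=R^*$, and $(f_0,P_0)$ is a saddle-point.

\emph{Step 2: case (R).} For $S\in\Sc$, including $S=\emptyset$ if it belongs to $\Sc$, let
\[
\rho^j_S(y_{S^c})=\max_{z\in\Yc_S}|f_j(z,y_{S^c})-m_S(y)|.
\]
Choosing near-maximizers from a countable dense set shows that $\E(\rho_S^j)^2=\beta_S(f_j)^2$. So the tuples $\rho^j$ are bounded in $\bigoplus_{S\in\Sc}L_2(P^{Y_{S^c}})$. By Mazur's lemma, suitable forward combinations $\bar\rho^j$ converge in norm and a.s. Let $\bar f_j$ be the same combinations of the filters, and define $\rho^\infty_S=\limsup_j\bar\rho_S^j$ everywhere. The objective in \eqref{radii} is convex and norm continuous in the tuple, so its value at $\rho^\infty$ is at most $R$.

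We have $|\bar f_j(y)-m_S(y)|\le\bar\rho_S^j(y_{S^c})$ for every $y$. If some $\rho_S^\infty(y_{S^c})$ is finite, then $\bar f_j(y)$ has a cluster point, and this point is within $\rho^\infty_S$ of $m_S(y)$ for all $S\in\Sc$. If none is finite, every point has this property. Hence $(\rho^\infty_S)_{S\ne\emptyset}$ is compatible, and its $\rho_\emptyset$ is at most $\rho_\emptyset^\infty$ if $\emptyset\in\Sc$. So this family has objective at most $R$.

For any compatible family, the projection \eqref{proj} is measurable. Indeed, it is the pointwise limit, as $j\to\infty$, of the minimizers of $|x-m|^2+j\sum_{S\neq\emptyset}(|x-m_S|-\rho_S)_+^2$, and these depend continuously on the centers and radii. The projection is within $\rho_S$ of $m_S$, so by \eqref{mse} its maximal risk is at most the objective. This proves \eqref{radii} and the minimax property. For a minimizer $\rho$,
\[
R\le\MSE(f_0,P_0)\le\sum_S\pi_S^0(\sigma_S^2+\E\rho_S^2)\le R ,
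\]
which gives the last assertion of (3).

\emph{Step 3: cases (I) and (P).} The law $\lambda_S=\mu_S\otimes P^{Y_{S^c}}$ belongs to $\Mc_S$. Hence $f_j$ is bounded in $L_2(\sum_{S\in\Sc}\lambda_S)$, and suitable forward combinations converge a.e.\ to some measurable $f$. If $\nu\in\Mc_S$ and $\nu\ll\mu$, then $\nu\ll\lambda_S$. Fatou's lemma therefore yields
\begin{equation}\label{bS}
\max_{\pi\in\Pi}\sum_S\pi_S(\sigma_S^2+b_S)\le R,\qquad
b_S:=\sup\Big\{\int|f-m_S|^2d\nu:\ \nu\in\Mc_S,\ \nu\ll\mu\Big\}.
\end{equation}
We claim that there are null sets $\Ec_A$ such that $\int|f-m_S|^2d\nu\le b_S$ for all $S\in\Sc$ and all $\nu\in\Mc_S$ which do not charge them. It suffices to treat one $S$.

In case (I), $b_S$ is the $\mu_S$-essential supremum of $g(z)=\E|f(z,Y_{S^c})-m_S(Y)|^2$. Take the null set $\{g>b_S\}$.

In case (P), put $J_T=|f-m_S|^2$ and, going backwards,
\[
J_{t-1}(y_{1:t-1})=\int J_t\,dP_{S,t}\quad(t\notin S),\qquad
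J_{t-1}(y_{1:t-1})=\esssup_{y_t\sim\mu_t}J_t(y_{1:t})\quad(t\in S).
\]
These functions are measurable, since the essential supremum is a limit of $L_j$-norms. For $t\in S$, the set $\{J_t>J_{t-1}\}$ is null by Fubini's theorem. If $\nu$ charges none of these sets, then $\int J_T\,d\nu\le J_0$.

It remains to see that $J_0\le b_S$. Both operations in the recursion commute with increasing limits, so we may replace $J_T$ by a bounded truncation. Draw each outlier from $\mu_t$ conditioned on $\{J_t\ge J_{t-1}-\epsilon\}$. This gives $\nu\in\Mc_S$ with $\nu\ll\mu$ and $\int J_T\,d\nu\ge J_0-T\epsilon$. The claim follows.

Take $\Lambda$ from Lemma~\ref{clean} for these null sets. Put $f_0(y)=\int f\,d\Lambda(y,\cdot)$, and $f_0(y)=0$ where the integral does not exist. By parts (a) and (b) of the lemma and Jensen's inequality,
\[
\int|f_0-m_S|^2d\nu\le\int|f-m_S|^2d(\nu\Lambda)\le b_S\qquad\text{for all }S\in\Sc,\ \nu\in\Mc_S .
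\]
By \eqref{bS}, the maximal risk of $f_0$ is at most $R$.

\emph{Step 4: the remaining assertions.} A minimax filter has risk at most $R$ at $P_0$. It is thus a Bayes filter for $P_0$, that is, the conditional mean. This completes (1).

For (2), apply Lemma~\ref{clean} with null sets carrying the singular parts of all marginals of all $\nu_S^0$. Replacing each $\nu_S^0$ by $\nu_S^0\Lambda$ gives a law $P_0'\in\Uc$ with densities. For bounded $g$, Jensen's inequality gives $\MSE(g,P_0')\ge\MSE(\Lambda g,P_0)\ge R$. So $P_0'$ is least favorable too, and \eqref{mix} is Bayes' formula. The last assertion of (2) holds because a least favorable law maximizes $\MSE(f_0,\cdot)$.

For (4), note that for the same reason $\int|f_0-m_S|^2d\nu_S^0=\beta_S(f_0)^2$ whenever $\pi_S^0>0$. A filter obeying the bounds and having smaller ideal risk would thus have risk less than $R$ at $P_0$, which is impossible.\qed

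\subsection*{Proof of Theorem~\ref{single}}

Since $(p+h)^2\ge4ph$, we have $B(z,h)\le\chi(z)/(4h)$. If $\chi(z)=0$, then $B(z,\cdot)=0$ and $h_\rho(z)=0$. Otherwise $B(z,\cdot)$ decreases continuously and strictly from $B(z,0)\in(0,\infty]$ to $0$. In that case $h_\rho(z)$ is continuous in $\rho$, strictly decreasing as long as it is positive, and tends to $\infty$ as $\rho\to0$. Also $h_\rho\le\chi/(4\rho^2)$. Dominated and monotone convergence give existence and uniqueness of $\rho$.

Under the law in \eqref{f0single}, the posterior probability that the observation is clean is $w$. So $f_0$ is the Bayes filter. Given a clean observation, its risk is
\[
\sigma^2+\E[|D|^2(1-w)^2]\le\sigma^2+\E|D|^2=\sigma_s^2 .
\]
Given an outlier with value $z$, its risk is $\sigma_s^2+B(z,h_\rho(z))\le\sigma_s^2+\rho^2$, with equality if $h_\rho(z)>0$. So the risk of $f_0$ is maximized by outlier probability $r$ and the outlier law in \eqref{f0single}. This proves the saddle-point property and the first expression in \eqref{valsingle}. For the second, use $h_\rho w=p(1-w)$ to get
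\[
r\rho^2=(1-r)\int h_\rho(z)B(z,h_\rho(z))\,\mu_s(dz)=(1-r)\E\big[|D|^2w(1-w)\big].\tag*{\qed}
\]

\subsection*{Proof of Theorem~\ref{gauss}}

The constants $c,C,\delta>0$ and $\vartheta\in(0,1)$ depend only on $d,k,\kappa,\theta$ and may change from line to line. The radius $r$ is sufficiently small. A quantity is \emph{negligible} if it is $O(r^j)$ for every $j$. Examples are $\vartheta^N$ and $e^{-cL^2}$, also after multiplication by powers of $L$. We write $\|\cdot\|_2$ for the $L_2$-norm. We need three lemmas.

\begin{Lem}\label{decay}
All $\Gamma_s$ and $\tilde\Gamma_s$ are bounded by $C$, and $\|G_s\|\le C\vartheta^{T-s}$. For $s\in W$,
\[
\|\tilde G_s\|\le C\vartheta^{T-s},\qquad
\|G_s-\tilde G_s\|+\|\eta_s-\tilde\eta_s\|_2\le C\vartheta^{N-(T-s)},\qquad
\|m-\tilde m\|_2+\|m_s-\tilde m_s\|_2\le C\vartheta^N .
\]
\end{Lem}

\begin{proof}
For every $A$, the matrix $\Sigma=\Cov Y_A$ has its spectrum in $[1/\kappa,C]$. We use the conjugation argument of Combes and Thomas (1973). Let $\Theta={\rm diag}(e^{\omega t}I)_{t\in A}$. For sufficiently small $|\omega|$,
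\[
\|\Theta\Sigma\Theta^{-1}-\Sigma\|\le2\kappa\sum_{j\ge1}\theta^j(e^{|\omega|j}-1)\le\frac1{2\kappa}.
\]
So $\|\Theta\Sigma^{-1}\Theta^{-1}\|\le2\kappa$, and the $(s,t)$ block of $\Sigma^{-1}$ has norm at most $2\kappa e^{-|\omega||s-t|}$. By \eqref{G}, the coefficient of $Y_t$ is then $O(\vartheta^{|s-t|})$ in $\E[Y_s|Y_A]$ and $O(\vartheta^{T-t})$ in $\E[X|Y_A]$.

Now $\E[\,\cdot\,|Y_{A\cap W}]$ is the best approximation of $\E[\,\cdot\,|Y_A]$ by functions of $Y_{A\cap W}$. Comparing it with the approximation that drops the terms $t\notin W$, we get
\[
\big\|\E[Y_s|Y_A]-\E[Y_s|Y_{A\cap W}]\big\|_2\le C\vartheta^{N-(T-s)},\qquad
\big\|\E[X|Y_A]-\E[X|Y_{A\cap W}]\big\|_2\le C\vartheta^N .
\]
The spectra of $\Omega_s$ and $\tilde\Omega_s$ lie in $[1/\kappa,\kappa]$, and on such matrices $\Omega\mapsto\Omega^{-1/2}$ is Lipschitz. Finally, $G_s\Omega_s^{-1/2}$ is the coefficient of $y_s$ in $m$, and likewise with tildes. All assertions follow.
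\end{proof}

In the reduced problem, write $\psi(a,\eta)=w(a,\eta)G(a-\eta)$ for the minimax filter and $\alpha=\E[|Ge|^2(1-w)^2]$ for its ideal risk. By Theorem~\ref{single},
\begin{equation}\label{red}
\sup_a\E|\psi(a,\eta)|^2\le\rho^2,\qquad
\Vc_r=(1-r)\alpha+r(\|G\|_F^2+\rho^2)=r\|G\|_F^2+(1-r)\E[|Ge|^2(1-w)].
\end{equation}
As $\Vc_r$ is also the largest Bayes risk over all outlier densities $q$,
\begin{equation}\label{dual}
\Vc_r=r\|G\|_F^2+\max_q\int\E\,\Psi\big(a-\eta,rq(a)\big)\,da,\qquad
\Psi(e,x)=|Ge|^2\,\frac{(1-r)\varphi(e)\,x}{(1-r)\varphi(e)+x}.
\end{equation}

\begin{Lem}\label{reduced}
Let $\|\Gamma\|\le C$. Then {\rm(a)} $\Vc_r(G,\Gamma)\le C\|G\|^2rL$, and {\rm(b)} $h(a)=0$ for $|a|\le\sqrt L/2$. Moreover, {\rm(c)} the three sums
\[
\sum_{s=1}^T\Vc_r(G_s,\Gamma_s),\qquad\sum_{s\in W}\Vc_r(G_s,\Gamma_s),\qquad\sum_{s\in W}\Vc_r(\tilde G_s,\tilde\Gamma_s)
\]
are $O(rL)$ and differ by negligible amounts.
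\end{Lem}

\begin{proof}
(a) The filter $G(a-\eta)\one\{|a-\eta|\le2\sqrt L\}$ has ideal risk at most $C\|G\|^2r$. Given an outlier, its risk is at most $C\|G\|^2L$.

(b) Multiplying $G\neq0$ by a positive number does not change $h$. So assume $\|G\|=|Gu|=1$ for a unit vector $u$. Choose a constant $K$ with $P(|\eta|\le K)\ge3/4$, and let $a$ lie in the unit ball about $(2\rho+K+2)u$. By \eqref{red} and Markov's inequality, with probability at least $1/2$ both $|\eta|\le K$ and $|\psi(a,\eta)|\le2\rho$ hold. On this event, $|G(a-\eta)-\psi|\ge1$ and $|a-\eta|\le2\rho+2K+3$. Hence, by (a),
\[
CrL\ge\alpha=\int\E\big[\varphi(a-\eta)\,|G(a-\eta)-\psi(a,\eta)|^2\big]da\ge c\,e^{-(2\rho+2K+3)^2/2}.
\]
Thus $\rho\ge\frac23\sqrt L$. For $|a|\le\sqrt L/2$ we get $B(a,0)=\E|G(a-\eta)|^2\le L/4+C\le\rho^2$, so $h(a)=0$.

(c) By (a) and Lemma~\ref{decay}, the sums are $O(rL)$, and the terms with $s\notin W$ have a negligible sum. The map $t\mapsto tx/(t+x)$ is $1$-Lipschitz and at most $t$. Therefore $|\nabla_e\Psi|\le\|G\|^2(2|e|+|e|^3)\varphi(e)$, uniformly in $x$, and this bound is integrable. So \eqref{dual} gives
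\[
|\Vc_r(G_s,\Gamma_s)-\Vc_r(\tilde G_s,\tilde\Gamma_s)|
\le C\|G_s^\top G_s-\tilde G_s^\top\tilde G_s\|+C\|G_s\|^2\|\eta_s-\tilde\eta_s\|_2\le C\vartheta^N.\qedhere
\]
\end{proof}

\begin{Lem}\label{ident}
Let $s^*(y)$ be the first maximizer of $|e_t(y)|$ over $t\in W$. For each $s\in W$ there is a function $\Xi_s(y_{-s})$ such that, for every $y$,
\[
s^*(y)\ne s\quad\Longrightarrow\quad\max_{t\in W}\big(|e_t(y)|+|a_t(y)|\big)\le\Xi_s(y_{-s}),
\]
and $P(\Xi_s(Y_{-s})>x)\le CNe^{-cx^2}$ for $x>0$. The same holds with tildes and with $\hat s$ in place of $s^*$.
\end{Lem}

\begin{proof}
We have $e_t=\Omega_t^{1/2}((\Cov Y)^{-1}y)_t$. So the joint covariance of the $e_t$ is at least $cI$, and its diagonal blocks are $I$. Hence $R_{ts}=\Cov(e_t,e_s)$ has norm at most $1-c$ for $t\ne s$.

Write $e_t=R_{ts}e_s+\zeta_t$ and $a_t=\Cov(a_t,e_s)e_s+\zeta'_t$. The remainders are linear functions of $y_{-s}$ alone, and their ideal covariances are bounded. If $s^*=t\ne s$, then $|e_s|\le|e_t|\le(1-c)|e_s|+|\zeta_t|$, so $|e_s|\le|\zeta_t|/c$. We may thus take $\Xi_s=C\max_{t\in W}(|\zeta_t|+|\zeta_t'|)$. The window model also satisfies \eqref{G}, so the same proof applies to it.
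\end{proof}

\emph{Lower bound.} Let $h_s,w_s$ belong to $(G_s,\Gamma_s)$, and put $\ell_s=h_s(a_s)/\varphi(e_s)$, so that $1-w_s=\ell_s/(1+\ell_s)$. Suppose that $n$ of the times $s\in W$ have $G_s\ne0$. Substitute the observations at these times independently with probability $r$, and leave the others clean.

Given $U=\{s\}$, choose the outlier so that $a_s$ has density $\frac{1-r}rh_s$ and is independent of $(X,Y)$. This uses only $Y_{A_s}$, so it is admissible. For larger patterns the choice does not matter. In the ideal model, the conditional density of $a_s$ given $Y_{-s}$ is $\varphi(a_s-\eta_s)$. Hence
\[
\pi_\emptyset\,d\nu_\emptyset=(1-r)^n\,dP^Y,\qquad \pi_{\{s\}}\,d\nu_{\{s\}}=(1-r)^n\ell_s\,dP^Y .
\]
For every filter $f$, keeping only the term $s=s^*$ and minimizing pointwise gives
\[
|f-m|^2+\sum_{s\in W}\ell_s|f-m_s|^2\ \ge\ (1-w_{s^*})\,|G_{s^*}e_{s^*}|^2 .
\]
Under $\nu_{\{s\}}$ we have $|a_s|>\sqrt L/2$, by Lemma~\ref{reduced}(b). So Lemma~\ref{ident} gives, for $G_s\ne0$,
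\begin{align*}
\E\big[\one\{s^*\ne s\}(1-w_s)|G_se_s|^2\big]
&\le\frac r{1-r}\int_{\{s^*\ne s\}}|G_se_s|^2d\nu_{\{s\}}\\
&\le Cr\E\big[\Xi_s^2\one\{\Xi_s>\sqrt L/2\}\big]\le Cr^{1+\delta}.
\end{align*}
Since $\sigma_S^2\ge\sigma^2$ for all $S$, equation \eqref{mse} now yields
\[
\MSE(f,P)\ge\sigma^2+(1-r)^{n-1}\sum_{s\in W}\Big(r\|G_s\|_F^2+(1-r)\E\big[(1-w_s)|G_se_s|^2\big]\Big)-CNr^{1+\delta}.
\]
By \eqref{red}, the summands are $\Vc_r(G_s,\Gamma_s)$. The lower bound follows from Lemma~\ref{reduced}(c) and $n\le N$.

\emph{Upper bound.} Fix $P\in\Uc$ and condition on $U=S$. Let $\tilde\alpha_s,\tilde\rho_s$ belong to $(\tilde G_s,\tilde\Gamma_s)$. As $H_L$ is $1$-Lipschitz,
\begin{equation}\label{clip}
|H_L(x+x')-x|\le|x'|+(|x|-L)_+ .
\end{equation}

\emph{No outlier in $W$.} The filter sees ideal data, so its risk is $\tilde\sigma^2+\E|\hat f-\tilde m|^2$. Apply \eqref{clip} with $x=\tilde m$, and bound the squared correction at $\hat s$ by the sum of the squared corrections over $W$. The events $\{|\tilde m|>L\}$ and $\{|\tilde a_s|>L\}$ contribute negligibly, and so does $\tilde\sigma^2-\sigma^2$. The risk is therefore at most
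\begin{equation}\label{case0}
\sigma^2+\sum_{s\in W}\tilde\alpha_s+O(r^2).
\end{equation}

\emph{One outlier in $W$, say $S\cap W=\{s\}$.} Here $Y\re$ is generated from $Y_{-s}$ and independent randomness. So the risk equals $\sigma_s^2+\E|\hat f-m_s(Y)|^2$. By Lemma~\ref{decay} and $|\hat f|\le L$, replacing $m_s$ by $\tilde m_s$ has a negligible effect. From here on, all functions with a tilde are evaluated at $Y\re$. Those which do not involve $y_s$ keep their ideal values.

Put $\bar\psi_s(a,\eta)=\tilde w_s(a,\eta)\,\tilde G_s(a-\eta)\one\{|a|\le L\}$. We claim that
\[
\hat f=H_L\big(\tilde m_s+\bar\psi_s(\tilde a_s,\tilde\eta_s)\big)\qquad\text{on }\{\tilde\Xi_s\le\sqrt L/2\},
\]
whatever the value of the outlier. If $\hat s=s$, this is the definition \eqref{fhat}. Otherwise Lemma~\ref{ident} gives $|\tilde a_t|\le\sqrt L/2$ for all $t\in W$. Then all weights equal $1$ by Lemma~\ref{reduced}(b), and both sides are $H_L(\tilde m)$.

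The complementary event has probability $O(r^\delta)$, and on it $|\hat f-\tilde m_s|\le L+|\tilde m_s|$. With \eqref{clip}, we obtain
\[
\E|\hat f-\tilde m_s|^2\le\E|\bar\psi_s(\tilde a_s,\tilde\eta_s)|^2+O(r^\delta).
\]

The variable $\tilde a_s$ is generated from $Y_{A_s}$ and independent randomness. It may depend slightly on $\tilde\eta_s$, through observations preceding the window. Let
\[
\xi=\E[\tilde\eta_s|Y_{A_s}]=\E[\tilde\eta_s-\eta_s(Y)\mid Y_{A_s}],
\]
let $\xi'$ be a copy of $\xi$ independent of everything else, and put $\eta'=\tilde\eta_s-\xi+\xi'$. Then $\eta'\sim\Nc(0,\tilde\Gamma_s)$ is independent of $\tilde a_s$. So $\E|\bar\psi_s(\tilde a_s,\eta')|^2\le\tilde\rho_s^2$, by \eqref{red}.

From \eqref{weight}, $|\nabla_\eta w|=w(1-w)|a-\eta|$. Hence the $\eta$-gradient of $|\bar\psi_s|^2$ is bounded by $C\|\tilde G_s\|^2(L+|\eta|)^3$. Passing from $\eta'$ to $\tilde\eta_s$ thus costs at most $CL^3\|\tilde G_s\|^2\|\tilde\eta_s-\eta_s\|_2$, which is negligible by Lemma~\ref{decay}. Altogether, the risk is at most
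\begin{equation}\label{case1}
\sigma^2+\|\tilde G_s\|_F^2+\tilde\rho_s^2+O(r^\delta).
\end{equation}

\emph{Several outliers in $W$.} Under $\Pi_r$ this has probability at most $N^2r^2$. Since $|\hat f|\le L$, the conditional risk is $O(L^2)$.

Finally, $P(U\cap W=\{s\})\le r$. Combining the three cases by \eqref{case0} and \eqref{case1},
\[
\MSE(\hat f,P)\le\sigma^2+\sum_{s\in W}\big(\tilde\alpha_s+r\|\tilde G_s\|_F^2+r\tilde\rho_s^2\big)+O(r^{1+\delta}).
\]
By \eqref{red}, the sum is at most $(1-r)^{-1}\sum_{s\in W}\Vc_r(\tilde G_s,\tilde\Gamma_s)$. Lemma~\ref{reduced}(c) completes the proof.\qed

\subsection*{Proof of Corollary~\ref{second}}

We have $\Gamma_s=\gamma_s^2\le C$ and $\sum_s|G_s|^2\le C$, and \eqref{dual} gives $\Vc_r(G,\gamma^2)=|G|^2\Vc_r(1,\gamma^2)$. Put $b=\sqrt{2L}$ and $z=\sqrt{2\log b}$, so that $bz=\sqrt{2L\log L}+O(b)$. By Theorem~\ref{gauss}, it suffices to show that, uniformly for $0\le\gamma\le C$,
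\[
\Vc_r(1,\gamma^2)=r\big(b^2-2\gamma bz+O(b)\big).
\]

For the upper bound, use the filter $(a-\eta)\one\{|a-\eta|\le b+1\}$. Its ideal risk is $O(r)$. Given an outlier $a$, its risk is $1+\E[(a-\eta)^2\one\{|a-\eta|\le b+1\}]$. If $|a|\le b+1-\gamma(z-1)$, this is at most $1+a^2+\gamma^2\le b^2-2\gamma bz+O(b)$. Otherwise
\[
P(|a-\eta|>b+1)\ge\int_{z-1}^\infty\varphi\ge\frac{c\,e^z}{bz}.
\]
The risk is then at most $1+(b+1)^2-cbe^z/z$. This obeys the same bound, because $e^z/z^2\to\infty$.

For the lower bound, take $q$ in \eqref{dual} uniform on $[a_0,a_0+1]$, where $a_0=b-2-\gamma z$. The event $\{|\eta|\le\gamma z\}$ has probability at least $1-1/b$. On it, $|a-\eta|\le b-1$, so $\varphi(a-\eta)\ge cre^b$ and $\Psi(a-\eta,r)\ge r(1-Ce^{-b})(a-\eta)^2$. By the symmetry of $\eta$,
\[
\Vc_r(1,\gamma^2)\ge r(1-Ce^{-b})(1-1/b)\,a_0^2=r\big(b^2-2\gamma bz+O(b)\big).\tag*{\qed}
\]

\subsection*{Proof of Proposition~\ref{rls}}

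Gaussian tail estimates in the calibration equation give $b_t^2=(2+o(1))L(M_t^0)^2\Delta_t$. Let $x_t=X_{t|t}-X_t$ be the error of rLS, and let $u_t=F_tx_{t-1}-v_t$. At a clean time, $x_t=u_t+H_{b_t}(M_t^0(\varepsilon_t-Z_tu_t))$. Since $0\le M^0_tZ_t<1$,
\[
(1-M_t^0Z_t)|u_t|-|M_t^0\varepsilon_t|\le|x_t|\le2|u_t|+|M_t^0\varepsilon_t|.
\]
Let $U=\{s\}$. The right inequality gives $\|u_s\|_2=O(1)$. So a sufficiently large constant outlier yields $\|x_s\|_2\ge b_s-O(1)$. The left inequality then gives
\[
\|x_T\|_2\ge|\Phi_s|\,b_s-O(1),\qquad \Phi_s=\prod_{t=s+1}^T(1-M_t^0Z_t)F_t .
\]
The coefficient of $y_s$ in the Kalman filter is $\Phi_sM_s^0=G_s\Omega_s^{-1/2}$. Hence the risk given $U=\{s\}$ is at least $2LG_s^2\Delta_s/\Omega_s-o(L)$. Given any other pattern, the risk is at least $\sigma^2$. Now take independent outlier times with probability $r$, so that $\pi_{\{s\}}=r(1-r)^{T-1}$.\qed

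\end{document}
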